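# A Short Proof of the Power Bounds for the Durot–Rozenholc Test for Zero Mean

Claude

*Autonomous unpublished manuscript*

Let $y=f+\varepsilon$ be a random vector of $\mathbb R^n$ with mean $f$ and independent components. Durot and Rozenholc (2006) built a sign-symmetrization test of $f=0$, valid for symmetric errors. Their main results bound its power against bounded signals, under a Bernstein-type condition and under bounded moments of order $2p\ge4$. We derive both results from a single stronger bound, which has explicit constants and requires only bounded fourth moments. The proof is self-contained, and its main tools are Markov's inequality and the expansion of the fourth power of a sum. For regression designs whose dyadic partitions have few singletons, the bound shows that four moments give the usual adaptive rate for every Hölderian smoothness $s\in[1/4,1]$.

Key words: adaptive test, symmetrization, randomization test, heavy tails, heteroscedasticity.

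Mathematics Subject Classification: 62G10, 62G08.

## 1. Introduction

Consider the model $y=f+\varepsilon$, in which $f\in\mathbb R^n$ is unknown and the errors $\varepsilon_1,\dots,\varepsilon_n$ are independent and centered, with possibly different distributions. To test $H_0:f=0$ when the errors are symmetric, Durot and Rozenholc (2006) project $y$ onto spaces of piecewise constant vectors. They compare the norm of each projection with the norm obtained after the signs of the data have been changed at random. The purpose of this paper is to give a short proof of their main results, Theorems 4 and 5, which describe the alternatives that this test detects.

Adaptive tests for this problem were studied by Spokoiny (1996) in white noise, by Baraud *et al.* (2003) for i.i.d. Gaussian errors and by Gayraud and Pouet (2005) in regression. Rohde (2008) handles symmetric errors through signed ranks, and Dobriban (2022) gives general consistency results for randomization tests. In a nonasymptotic study of such tests, the difficulty is that the critical value is random. Fromont *et al.* (2013) control it in a Poisson two-sample problem by viewing the statistic, deprived of its diagonal, as a Rademacher chaos. Kim *et al.* (2022) develop related bounds for permutation tests. For a projection of dimension $D$ and error probabilities $\alpha$ and $\beta$, the bound of Fromont *et al.* has order $\log(2/\alpha)\sqrt{D/\beta}$. This is too large to give the theorems considered here.

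The only proof of these theorems that we know of is the original one. It rests on five lemmas. A concentration inequality for suprema of Rademacher processes bounds the critical value in terms of the largest block average of the $y_i^2$. This maximum and two other random quantities are then controlled under each of the two assumptions in turn, by means of the Bernstein, Rosenthal and Chebyshev inequalities.

The proof below uses no maximum over the blocks and no distinction of cases. On each block, the noise is split into a part with deterministically bounded Euclidean norm and a remainder whose $\ell_1$-norm has a controlled fourth moment. The conditional log-Laplace transform of the randomized statistic is then bounded by a sum of independent terms with two moments, and Markov's inequality concludes. The resulting condition is free of the factors that the maximum brought into the original theorems.

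Several ingredients are borrowed. Bounding a Rademacher sum through an $\ell_1+\ell_2$ splitting of its coefficients is the method of Montgomery-Smith (1990). Decompositions of random vectors into regular and peaky parts appear, for instance, in Mendelson (2010). We remove the diagonal as in Fromont *et al.* (2013), and our Chernoff step amounts to using a group-invariance e-value, see Koning (2023). What we add is the splitting of Lemma 1, with a fourth moment bound independent of the block size, and its use in Lemma 2.

Section 2 recalls the test. The power bound is stated in Section 3, together with the two original theorems. Section 4 draws a consequence for regression, and Section 5 contains all the proofs.

## 2. The Testing Procedure

**Notation:**

- $\|\cdot\|$ is the Euclidean norm and $u\times v$ is the componentwise product. For a real random variable $Z$, $\|Z\|_{L^r}=(E|Z|^r)^{1/r}$.
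- $w$ is uniform on $\{-1,1\}^n$ and independent of $y$. The symbols $P_w$ and $E_w$ refer to integration over $w$ alone.
- The elements of a partition $m$ of $\{1,\dots,n\}$ are called blocks, and $\Pi_m$ is the orthogonal projector onto the vectors that are constant on each block.
- $D_m$ is the number of blocks, $J_m$ is the number of singletons, and $I_m\ge2$ is the smallest size of a block that is not a singleton. The partition into $n$ singletons is excluded throughout.

Fix $\alpha\in(0,1)$, a collection $\mathcal M$ of partitions and positive weights $(\alpha_m)_{m\in\mathcal M}$ with sum $\alpha$. For $u\in\mathbb R^n$, put
$$q_m(u)=\inf\big\{t\in\mathbb R:\ P_w\big(\|\Pi_m(w\times u)\|^2>t\big)\le\alpha_m\big\}.$$
The test of Durot and Rozenholc rejects $H_0$ when
$$\|\Pi_my\|^2>q_m(y)\quad\text{for some }m\in\mathcal M.\tag{1}$$
For completeness we recall their Theorem 1, an instance of the randomization principle of Hoeffding (1952).

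**Theorem 1.** *If the errors are independent and symmetric, then the event (1) has probability at most $\alpha$ under $H_0$.*

## 3. Power

From now on, $\beta\in(0,1)$ is fixed and $|f_i|\le L$ for all $i$. Symmetry plays no further role.

### 3.1. Power under a fourth moment condition

**Theorem 2.** *Let the errors be independent and centered, with $E\varepsilon_i^4\le\kappa^4$ for all $i$ and some $\kappa>0$. Set $K=(\kappa+L)^2$, $\ell_m=\log(1/\alpha_m)$ and*
$$\rho_m=\kappa^2\sqrt{D_m/\beta}+K\big(\sqrt{D_m\ell_m}+\ell_m\big).$$
*The event (1) has probability at least $1-\beta$ if some $m\in\mathcal M$ satisfies*
$$\|\Pi_mf\|^2\ge\frac{3}{2I_m}\|f\|^2+L^2J_m+128\rho_m.\tag{2}$$
*In particular, this is the case if some $m\in\mathcal M$ satisfies*
$$\|f\|^2\ge4\|f-\Pi_mf\|^2+4L^2J_m+512\rho_m.\tag{3}$$

### 3.2. Power under the assumptions of Durot and Rozenholc

Parts 1 and 2 of the next statement are their Theorems 4 and 5. Those theorems assert the existence of absolute constants $A_1,\dots,A_6$, all of which can be taken equal to $A=1536$.

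**Corollary 1.** *Let the errors be independent and centered. The event (1) has probability at least $1-\beta$ in each of the following situations.*

1. *There are $\gamma,\mu>0$ such that $E\varepsilon_i^{2p}\le\gamma\,p!\,\mu^{p-2}$ for all $i$ and all integers $p\ge1$, and*
$$\|f\|^2\ge A\inf_{m\in\mathcal M}\Big\{\|f-\Pi_mf\|^2+\sqrt{\gamma D_m/\beta}+(\sqrt\gamma+\mu+L^2)\big(t_m+\sqrt{D_mt_m}\big)+L^2J_m\Big\},$$
*where $t_m=\big[1+I_m^{-1}\log(2D_m/\beta)\big]\log\big(2/(\beta\alpha_m)\big)$.*

2. *There are $p\ge2$ and $\mu>0$ such that $E|\varepsilon_i|^{2p}\le\mu^p$ for all $i$, and*
$$\|f\|^2\ge A\inf_{m\in\mathcal M}\Big\{\|f-\Pi_mf\|^2+(\mu+L^2)\big(\sqrt{D_m/\beta}+t_m+\sqrt{D_mt_m}\big)+L^2J_m+\mu/\beta\Big\},$$
*where $t_m=p\big[1+I_m^{-1/2}(D_m/\beta)^{1/p}\big]\log(2/\alpha_m)$.*

Condition (3) shows that in both parts $t_m$ can be replaced by $\log(1/\alpha_m)$, and that the term $\mu/\beta$ can be dropped. We do not revisit the Monte Carlo version of the test, nor the sharper dependence on $\beta$ that Durot and Rozenholc obtain separately for i.i.d. Gaussian errors.

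## 4. Rate of Testing

Let $f_i=F(x_i)$ for fixed points $x_i\in(0,1]$, where $|F|\le L$ and
$$|F(u)-F(v)|\le R|u-v|^s,\qquad u,v\in[0,1],$$
for some $R>0$ and $s\in(0,1]$. For each power of two $k\le n/2$, let $m_k$ be the partition that groups the indices according to the interval $((j-1)/k,j/k]$ containing $x_i$. Take for $\mathcal M$ the collection of these partitions, with $\alpha_m=\alpha/|\mathcal M|$.

**Corollary 2.** *In this setting, let the errors be as in Theorem 2, and suppose that $J_m\le a_0\sqrt{D_m}$ for all $m\in\mathcal M$. There are $C=C(\beta,a_0)$ and $n_0=n_0(\alpha,\beta,a_0,s,R,L,\kappa)$ such that, for $n\ge n_0$, the event (1) has probability at least $1-\beta$ in each of the following cases:*

(a) *$s\ge1/4$ and* $\ \dfrac{\|f\|}{\sqrt n}\ge CR^{1/(1+4s)}\Big(\dfrac{K\sqrt{\log\log n}}{n}\Big)^{2s/(1+4s)}$;

(b) *$s<1/4$ and* $\ \dfrac{\|f\|}{\sqrt n}\ge CRn^{-s}$.

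For $s>1/4$, the rate in (a) is the optimal adaptive rate of the Gaussian model, see Gayraud and Pouet (2005). With $2p$ moments, Durot and Rozenholc reach it for $s\ge1/4+1/p$, hence for $s\ge3/4$ with four moments. They also need a lower bound on $I_m$, which is unnecessary here.

## 5. Proofs

The proof of Theorem 2 uses three lemmas, which are established in Section 5.4. For independent centered variables $Z_i$ with finite fourth moments, expanding the power gives
$$E\Big(\sum_iZ_i\Big)^4\le\sum_iEZ_i^4+3\Big(\sum_iEZ_i^2\Big)^2.\tag{4}$$

### 5.1. Proof of Theorem 1

Multiplying $u$ by a fixed vector of signs does not change the law of $w\times u$, so $q_m(w\times\varepsilon)=q_m(\varepsilon)$. Moreover, $w\times\varepsilon$ is distributed as $\varepsilon$. Hence
$$P\big(\|\Pi_m\varepsilon\|^2>q_m(\varepsilon)\big)=P\big(\|\Pi_m(w\times\varepsilon)\|^2>q_m(\varepsilon)\big)\le\alpha_m,$$
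and it remains to sum over $m$. $\square$

### 5.2. Proof of Theorem 2

Condition (3) implies (2), because $\|\Pi_mf\|^2=\|f\|^2-\|f-\Pi_mf\|^2$ and $I_m\ge2$. Fix a partition $m$ satisfying (2), and drop the subscript $m$ from $\Pi,D,I,J,\ell,\rho,q$. For $u\in\mathbb R^n$ and a block $e$, define
$$T_e(u)=\frac1{|e|}\sum_{i,k\in e,\ i\ne k}u_iu_k,\qquad T(u)=\sum_{e\in m}T_e(u).$$
The difference $\|\Pi u\|^2-T(u)=\sum_e|e|^{-1}\sum_{i\in e}u_i^2$ is invariant under changes of signs. Set
$$\frac1\lambda=16K\big(1+3\sqrt{D/\ell}\big),\qquad\psi_e=\log E_we^{\lambda T_e(w\times y)}.$$
Given $y$, the variables $T_e(w\times y)$ are independent. By Markov's inequality, $\lambda T(w\times y)$ therefore exceeds $\ell+\sum_e\psi_e$ with $P_w$-probability at most $e^{-\ell}=\alpha_m$. Consequently,
$$\|\Pi y\|^2-q(y)\ge T(y)-\frac1\lambda\Big(\ell+\sum_e\psi_e\Big).\tag{5}$$
The first two lemmas bound $\psi_e$, and the third bounds $T(y)$.

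**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be independent, with $E\xi_i^4\le\kappa^4$. There is a measurable function $u=u(\xi)\in\mathbb R^N$ such that $\|u\|\le\kappa\sqrt N$ and*
$$d=\frac1{\sqrt N}\sum_{i=1}^N|\xi_i-u_i|\quad\text{satisfies}\quad Ed^4\le128\kappa^4.$$

Apply this to $(\varepsilon_i)_{i\in e}$ for each block $e$. The resulting variables $d_e$ are independent.

**Lemma 2.** *Let $V_e=\min(4d_e^2,\,16\lambda d_e^4)$. Then $\psi_e\le128\lambda^2K^2+\lambda V_e$.*

**Lemma 3.** *There is a deterministic $a\in\mathbb R^n$ with $\|a\|\le1$ such that*
$$T(y)\ge\frac34\Big(\|\Pi f\|^2-\frac3{2I}\|f\|^2-L^2J\Big)-4\langle a,\varepsilon\rangle^2+T(\varepsilon).$$

The two entries of the minimum defining $V_e$ control its first two moments:
$$EV_e\le16\lambda Ed_e^4\le2048\lambda K^2,\qquad EV_e^2\le16Ed_e^4\le2048\kappa^4.$$
Collect the random terms in
$$W=4\langle a,\varepsilon\rangle^2-T(\varepsilon)+\sum_e(V_e-EV_e).$$
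Inserting Lemmas 2 and 3 and condition (2) in (5), we get
$$\|\Pi y\|^2-q(y)\ge96\rho-\frac\ell\lambda-2176\lambda K^2D-W.$$
Now $\ell/\lambda=16K\ell+48K\sqrt{D\ell}$ and $2176\lambda K^2D\le46K\sqrt{D\ell}$, so
$$\|\Pi y\|^2-q(y)\ge96\kappa^2\sqrt{D/\beta}-W.\tag{6}$$

By (4), $E\langle a,\varepsilon\rangle^4\le4\kappa^4$. The products $\varepsilon_i\varepsilon_k$, $i<k$, are orthogonal, so $ET(\varepsilon)^2\le2D\kappa^4$. Since the $V_e$ are independent, Minkowski's inequality gives
$$\|W\|_{L^2}\le\big(8+\sqrt{2D}+\sqrt{2048D}\big)\kappa^2\le55\kappa^2\sqrt D.$$
By Markov's inequality applied to $W^2$, the right-hand side of (6) is positive with probability at least $1-\beta$. $\square$

### 5.3. Proof of the corollaries

*Corollary 1.* The collection $\mathcal M$ is finite, so the infimum is attained. In both parts, $t_m\ge\ell_m$. In part 1, take $\kappa^4=2\gamma$, so that $K\le3(\sqrt\gamma+L^2)$. In part 2, Jensen's inequality allows $\kappa^2=\mu$, so that $K\le2(\mu+L^2)$. As $A=3\times512$, condition (3) holds in both cases. $\square$

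*Corollary 2.* Let $\tau=\log\log n$. For large $n$, we have $\tau\ge1$ and $\ell_m\le2\tau$. Also, $D_{m_k}\le k$ and $\|f-\Pi_{m_k}f\|^2\le nR^2k^{-2s}$. For $k\ge\tau$, the right-hand side of (3) at $m_k$ is thus at most
$$4nR^2k^{-2s}+C_0K\sqrt{k\tau},\qquad C_0=C_0(\beta,a_0).\tag{7}$$

If $s\ge1/4$, let $k_*=\big(nR^2/(K\sqrt\tau)\big)^{2/(1+4s)}$, so that $nR^2k_*^{-2s}=K\sqrt{k_*\tau}$. For large $n$, we have $\tau\le k_*\le n/4$. With a power of two $k\in[k_*,2k_*]$, the quantity (7) is at most $(4+\sqrt2C_0)nR^2k_*^{-2s}$, which gives (a).

If $s<1/4$, take a power of two $k\in(n/4,n/2]$. Since $\sqrt{n\tau}=o(n^{1-2s})$, the quantity (7) is at most $9R^2n^{1-2s}$ for large $n$, which gives (b). $\square$

### 5.4. Proof of the lemmas

*Proof of Lemma 1.* By scaling, take $\kappa=1$. Put $b_i=\xi_i\mathbf 1_{\{\xi_i^4\le N\}}$ and $c_i=|\xi_i-b_i|$. Let $u$ be the point closest to $b$ in the centered Euclidean ball of radius $\sqrt N$. By the Cauchy–Schwarz inequality,
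$$\sum_i|b_i-u_i|\le\sqrt N\big(\|b\|-\sqrt N\big)_+\le\tfrac12\big(\|b\|^2-N\big)_+.$$
Since $Ec_i\le N^{-3/4}\le N^{-1/2}$ and $Eb_i^2\le1$, it follows that
$$\sqrt N\,d\le\sqrt N+\Big|\sum_i(c_i-Ec_i)\Big|+\frac12\Big|\sum_i(b_i^2-Eb_i^2)\Big|.$$
Both $Z_i=c_i$ and $Z_i=b_i^2$ are nonnegative and satisfy $EZ_i^2\le1$ and $EZ_i^4\le N$, the latter because $c_i^4\le\xi_i^4$ and $b_i^8\le N\xi_i^4$. As $|Z_i-EZ_i|\le\max(Z_i,EZ_i)$, we have $E(Z_i-EZ_i)^4\le2N$.

By (4), each of the two centered sums has fourth moment at most $5N^2$, hence $L^4$-norm at most $\frac32\sqrt N$. Thus $\|d\|_{L^4}\le1+\frac32+\frac34=\frac{13}4$, and $(13/4)^4<128$. $\square$

*Proof of Lemma 2.* Fix $y$, let $N=|e|$, and let $u$ be the vector given by Lemma 1 on the block $e$. Put
$$X=\frac1{\sqrt N}\sum_{i\in e}w_iy_i,\qquad Y=\frac1{\sqrt N}\sum_{i\in e}w_i(f_i+u_i).$$
Then $|X|\le|Y|+d_e$ and $E_wY^2\le(L+\kappa)^2=K$. Expanding $Y^{2k}$ and comparing the moments of a random sign with those of a standard Gaussian variable gives
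$$E_wY^{2k}\le(2k-1)!!\,K^k\le k!\,(2K)^k.$$
Let $\phi(t)=e^t-1-t$, which is nonnegative and increasing on $[0,\infty)$. Since $8\lambda K\le1/2$,
$$E_w\phi(4\lambda Y^2)\le\sum_{k\ge2}(8\lambda K)^k\le128\lambda^2K^2.$$

Set $U=\lambda X^2$ and $z=4\lambda d_e^2$. Then $\lambda T_e(w\times y)=U-E_wU$ and $0\le U\le\max(4\lambda Y^2,z)$. Therefore,
$$e^{\psi_e}=e^{-E_wU}\big(1+E_wU+E_w\phi(U)\big)\le1+E_w\phi(U)\le1+128\lambda^2K^2+\phi(z),$$
whence $\psi_e\le128\lambda^2K^2+\log(1+\phi(z))$. The last logarithm is always at most $z$, and for $z\le1$ it is at most $\phi(z)\le z^2$. It is thus at most $\min(z,z^2)=\lambda V_e$. $\square$

*Proof of Lemma 3.* Let $\bar f_e$ be the average of $f$ on $e$, and set $g_i=\bar f_e-f_i/|e|$ for $i\in e$. Take $a=g/\|g\|$, or $a=0$ if $g=0$. Then
$$T(y)=T(f)+2\langle g,\varepsilon\rangle+T(\varepsilon)\ge T(f)-\tfrac14\|g\|^2-4\langle a,\varepsilon\rangle^2+T(\varepsilon).$$
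On a block $e$ of size $N\ge2$, write $Q_e=\sum_{i\in e}f_i^2$. We have
$$T_e(f)=N\bar f_e^{\,2}-\frac{Q_e}N,\qquad\sum_{i\in e}g_i^2=(N-2)\bar f_e^{\,2}+\frac{Q_e}{N^2}\le N\bar f_e^{\,2}+\frac{Q_e}{2N},$$
so that
$$T_e(f)-\frac14\sum_{i\in e}g_i^2\ge\frac34\Big(N\bar f_e^{\,2}-\frac3{2I}Q_e\Big).$$
On a singleton, the left-hand side vanishes and is therefore at least $\frac34(\bar f_e^{\,2}-L^2)$. Summing over the blocks, with $\|\Pi f\|^2=\sum_e|e|\bar f_e^{\,2}$, proves the lemma. $\square$
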